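# Near-Optimal Multi-tier Topologies for Federated Learning in Bounded-Rate Radio Networks: An Approximation Scheme and a Mirror Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—A round of multi-tier federated learning sends a model down a tree of time-sharing aggregators, waits for local training, and collects the updates. We optimize the tree and all transmission orders together. We consider workers at known positions in the plane, whose guaranteed and maximum radio ranges are within a constant ratio. Link times are within a constant ratio but otherwise arbitrary, training times are unrestricted, and disjoint links do not interfere. We give a deterministic efficient polynomial-time approximation scheme (EPTAS) for the minimum round time OPT. As a special case, we obtain an EPTAS for telephone broadcast in unit disk graphs with known positions. If upload times are a fixed multiple of the corresponding download times, we prove that one tree, with uploads in the reverse order of downloads, is within an additive O(log OPT) of every protocol based on a coordinator. This gap is tight. Finally, in single-hop networks with comparable local data sizes, a near-optimal round time is compatible with making every large cluster nearly IID.**

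***Index Terms*—Federated learning, Topology construction, Time-sharing scheduling, Approximation scheme, Broadcasting, Non-IID.**

## I. INTRODUCTION

Federated learning (FL) trains a shared model on data that stay with the workers [2]. In a large edge network, no single radio can serve every worker quickly, so aggregation is spread over a tree. Ma et al. [1] proposed FRACTAL, which builds such a tree from *fractal units*, each consisting of an aggregator and its children. Their magic mirror method (MMM) orders the transmissions inside a unit and reaches a local optimum. The tier sizes follow a square-root rule, and clusters are filled greedily to balance their data.

This leaves open how close one can come to the best topology and schedule. Three difficulties arise.

- **Coupled Transmissions:** A worker's upload must follow its download and its training. The best distributing order therefore depends on the uploading order, and both depend on the subtrees below.
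- **Edge Heterogeneity:** Every link may have its own speed, so neighboring workers are not interchangeable. A single-hop network of $n$ workers needs only $O(\log n)$ link times per round for communication. A constant loss per tier is thus a constant factor overall.
- **Non-IID Data:** Clusters chosen for speed need not be representative of the global data.

In this paper, we solve the joint problem to any fixed accuracy. We assume that link times lie in $[1,\rho]$, and that the workers are partitioned into $k$ *cells* of mutually linked workers, with each worker's neighbors in at most $\Delta$ cells. For radios in the plane, $\Delta$ is constant and $k=O(\mathrm{OPT}^2)$. The main contributions are as follows:

- **Approximation scheme (Theorem 1).** We compute a topology and schedule with round time at most $(1+\varepsilon)\mathrm{OPT}+C\log(2k)$, where $C$ depends only on $\varepsilon,\rho,\Delta$. The exponent of the running time is an absolute constant. This gives an EPTAS for planar and for single-hop networks, and also for their minimum broadcast time.
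- **Mirror theorem (Theorem 2).** Suppose upload times are a fixed multiple of download times. Then a single tree with last-in, first-out uploads loses only an additive $O(\rho\Delta\log(k\,\mathrm{OPT}+2))$. The comparison is with all protocols based on a coordinator, including those using different trees in the two directions. The logarithmic loss is necessary even in unit disk graphs.
- **Data-aware clustering (Theorem 3).** In single-hop networks with $K$ labels and comparable data sizes, we keep the ratio $1+\varepsilon$ while every cluster of $x$ workers is within $O(K/\min\{x,n^{\xi}\})$ of the global label distribution. Here $\xi>0$ depends on $\varepsilon$ and $\rho$.

The common idea is that an informed population doubles inside a cell in constant time. It is therefore enough to reach an inverse-polynomial fraction of each cell on time. This slack lets us select disjoint pieces of good trees and reconnect them inside cells.

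Section II reviews related works, and Section III formulates the problem. Section IV develops operations on trees. Sections V, VI and VII prove the three theorems. Section VIII examines the limits of the guarantees, and Section IX concludes.

## II. RELATED WORKS

### A. Topology and Scheduling for Federated Learning

Hierarchical FL has been organized around resource cost [3] and label distributions [4]; see [5] for a discussion of deep hierarchies. Marfoq et al. [6] give approximation algorithms for overlay design under a throughput objective, which does not include round-trip transmission orders. Time-sharing uploads are studied in [7].

Scheduling one fixed unit is closely related to the two-machine flow shop with time lags. That problem is strongly NP-hard [8] and has an $11/6$-approximation [9]. First-in, first-out and last-in, first-out return orders also appear in divisible load scheduling [10]. We build on the completion-time formula and the time-reversal symmetry of [1]. Our problem differs because the units themselves are chosen, and we claim no new result for a prescribed star.

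### B. Minimum-Time Broadcasting

The distributing phase alone is the telephone broadcast problem, which is NP-complete even on grid graphs [11]. General graphs admit an $O(\log n/\log\log n)$-approximation [12], and ratio $3-\varepsilon$ is NP-hard [13]. A logarithmic ratio is known with heterogeneous links [14].

Stronger guarantees have needed interchangeable nodes or special graphs. Khuller and Kim [15] give an approximation scheme for complete networks whose transmission times depend only on the sender. A constant number of node types permits dynamic programming [16]. Haeupler et al. [17] solve an aggregation problem with computation costs on homogeneous complete graphs. Bringolf et al. [18] give an EPTAS for cycle-star graphs. Constant ratios for wireless broadcast with collisions [19] concern a different model.

The closest work is by Egami et al. [20]. They give an approximation scheme for unit link times, parameterized by the clique cover number, by first reaching every clique and then broadcasting inside the cliques. Our first and last steps follow that outline. With heterogeneous links the outline alone loses a constant factor, and our linear program and its rounding remove this loss. Our error is also logarithmic in the number of cliques, as planar networks require. We know of no earlier approximation scheme for telephone broadcast in unit disk graphs, or in complete graphs with arbitrary link times of bounded ratio.

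We also use several standard tools: serving the heaviest subtree first (compare [21]), color-coding [22], and the Steinitz lemma [23]. Vector balancing has been used to order training data in [24].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

Table I lists the key notations. Logarithms are to base two, and input numbers are rational.

**TABLE I: Key Notations.**

| Symbol | Semantics |
|---|---|
| $V,\ r$ | The $n$ workers and the coordinator |
| $a(u,v)$ | Time for $u$ to distribute the model to $v$ |
| $b(u,v)$ | Time for $v$ to upload to $u$ |
| $c_v$ | Training time of $v$ |
| $V_1,\dots,V_k$ | The cells |
| $w(v),\ \ell(v)$ | Charge and depth of $v$ in an ordered tree |
| $d(v)$ | Distance from $r$ to $v$ under arc lengths $a+b$ |
| $e_j,\ d_j$ | A worker of $V_j$ minimizing $d$, and its distance |

### A. Edge Network

The links form a connected undirected graph on $V$. Each ordered pair of linked workers has times $a(u,v)$ and $b(u,v)$, and each worker has a training time $c_v\ge0$. The coordinator $r$ is given; to choose it, one can try all $n$ workers.

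**Assumption 1 (Bounded Rates):** *All times $a(u,v)$ and $b(u,v)$ lie in $[1,\rho]$, where $\rho$ is an integer.*

**Assumption 2 (Cells):** *A partition of $V$ into cliques $V_1,\dots,V_k$ is given. The neighbors of each worker lie in at most $\Delta\ge1$ of them.*

Assumption 1 holds for radios with a highest and a lowest usable rate. Link times need not be symmetric or determined by distance.

A *single-hop network* is a complete graph, so $k=\Delta=1$. In a *planar network*, workers have known positions in the plane. They are always linked within distance $1$ and never beyond distance $\gamma$, with arbitrary links in between. Unit disk graphs have $\gamma=1$. Grid squares of side $1/2$ serve as cells, with $\Delta=O(\gamma^2)$. If the model can reach everyone within time $T$, every worker is within $T$ hops of $r$, so

$$k=O(\gamma^2(T+1)^2).\tag{1}$$

### B. Multi-tier Topology and Time-sharing Schedule

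A *topology* is a spanning tree rooted at $r$. Each worker and its children form a fractal unit. A *schedule* performs one distribution and one upload on every tree arc, subject to three rules:

1. A worker takes part in at most one transmission at a time.
2. Once it holds the model, a worker may distribute it and may train. Training runs in parallel with communication.
3. A worker uploads after it has trained and has received all its children's uploads.

The coordinator holds the model at time zero. The *round time* is the time when it has trained and received all uploads. Its minimum over topologies and schedules is OPT. The number of workers holding the model at most doubles per time unit, so

$$\mathrm{OPT}\ge\log n.\tag{2}$$

As in [1], different units do not interfere. A worker that aggregates at several tiers has only one radio in our model, and its children from all these tiers form one unit.

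In the learning algorithm of [1], the aggregation weights telescope, so the global model after each round does not depend on the tree. Minimizing round time therefore minimizes the time to reach any attainable accuracy.

### C. Problem Formulation

An *ordered tree* is a tree of links rooted at $r$, with a distributing order and an uploading order on the children of every worker. The *charge* of a child $v$ of $u$ is

$$w(v)=\sum_{x\text{ distributed no later than }v}a(u,x)+\sum_{x\text{ uploading no earlier than }v}b(u,x).\tag{3}$$

The *depth* $\ell(v)$ is the sum of the charges on the path from $r$ to $v$. The number of arcs on that path is the *level* of $v$. Always $\ell(v)\ge d(v)$. Let $W(u)$ be the sum of $a(u,x)+b(u,x)$ over the children $x$ of $u$.

The next lemma extends Eq. (34) of [1] from one unit to a tree.

**Lemma 1:** *The minimum round time of an ordered spanning tree is*

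$$\max_{v\in V}\big\{\ell(v)+\max\{c_v,W(v)\}\big\}.\tag{4}$$

*Proof.* Write $\ell(v)=\alpha(v)+\beta(v)$, separating the $a$-terms from the $b$-terms. In any schedule with these orders and round time $T$, induction from the root shows that $v$ receives the model no earlier than $\alpha(v)$. Likewise, it starts its upload no later than $T-\beta(v)$, where the root's upload is taken to start at $T$. Its training and all exchanges with its children lie between these times. Hence $T$ is at least (4).

Conversely, let $T$ equal (4). Let every $u$ distribute without pauses from time $\alpha(u)$, and receive uploads without pauses so as to finish at $T-\beta(u)$. Then $v$ receives the model at $\alpha(v)$ and starts uploading at $T-\beta(v)$. The interval between has length at least $\max\{c_v,W(v)\}$, so the schedule is feasible. □

An ordered tree is *mirrored* if each uploading order reverses the distributing order. In that case $\ell(u)+W(u)$ is the depth of the last child of $u$, so (4) equals $\max_v\{\ell(v)+c_v\}$. We write $\mathrm{OPT}_{\rm mir}$ for the best round time of a mirrored spanning tree.

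## IV. OPERATIONS ON ORDERED TREES

### A. Plans and Heaps

A *plan* is a directed multigraph of links, with two orders on the arcs leaving each worker. Charges are defined by (3), and $\ell(v)$ is the shortest distance from $r$ under these charges. Mirrored plans are defined as for trees.

Deleting arcs never increases the charges of the remaining arcs. Thus, *if a plan reaches all workers, its shortest-path tree is an ordered spanning tree with no larger depths or out-degrees.* This tree is mirrored if the plan is. It therefore suffices to construct plans.

We add arcs in two ways, and both preserve the mirrored property.

- An *appended* arc is last in distribution and first in uploading. It changes no other charge. Its own charge is at most $2\rho$ times the out-degree of its tail.
- A *prepended* arc is first in distribution and last in uploading. It has charge at most $2\rho$ and raises its siblings' charges by at most $2\rho$.

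A *heap* on distinct workers $x_1,\dots,x_q$ of one cell consists of the arcs $x_i\to x_{2i}$ and $x_i\to x_{2i+1}$. It reaches $x_i$ from its root $x_1$ in at most $\log i$ arcs.

### B. Delegating Children

Fix an ordered tree and an integer $m\ge2$. For each worker $u$ and each cell, number the children of $u$ in that cell as $v_1,v_2,\dots$, and call $i$ the *rank* of $v_i$. Delete the arcs to children of rank greater than $m$, and let $w^-$ denote the resulting charges. Then prepend a heap on each list $v_m,v_{m+1},\dots$. Define

$$\omega(v_i)=\begin{cases}w^-(v_i),&i<m,\\ w^-(v_m)+4\rho(1+\log i),&i\ge m.\end{cases}$$

**Lemma 2:** *The new tree has out-degree at most $\Delta m+2$. The new depth of $v$ is at most the sum of $\omega$ over the non-root workers on the original path to $v$.*

*Proof.* Each worker keeps at most $\Delta m$ arcs and gains at most two. Put $\pi(v)=4\rho$ if $v$ has rank at least $m$, and $\pi(v)=0$ otherwise. Prepending raises the charges of the retained arcs leaving $v$ by at most $\pi(v)$. Each heap arc has charge at most $4\rho$.

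Let $\ell'$ be the new depth. For every original child $v$ of $u$, these bounds give

$$\ell'(v)+\pi(v)\le\ell'(u)+\pi(u)+\omega(v).$$

Summing along the original path proves the claim. □

**Corollary 1 (Bounded Degree):** *For every $\eta>0$ there is $D=D(\eta,\rho,\Delta)\ge2\Delta+2$ with the following property. Any ordered spanning tree can be replaced by one of out-degree at most $D$, with each depth multiplied by at most $1+\eta$. A mirrored tree remains mirrored.*

*Proof.* Choose $m\ge2$ so that $4\rho(1+\log i)\le\eta i$ for all $i\ge m$. Rank children by nondecreasing charge. Among $v_1,\dots,v_i$, the last to be served has charge at least $i$, so $w(v_i)\ge i$. Hence $\omega(v_i)\le(1+\eta)w(v_i)$, and Lemma 2 applies with $D=\Delta m+2$. □

**Corollary 2 (Skeleton):** *Let $Z$ be the vertex set of a subtree, containing $r$, of a shortest-path tree for $d$. In polynomial time one can build a mirrored tree on $Z$ with out-degree at most $2\Delta+2$ and*

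$$\ell(v)\le d(v)+12\rho\Delta\log|Z|\qquad(v\in Z).$$

*Proof.* Distribute to children in order of nonincreasing subtree size, and reverse this order for uploads. Rank children within cells in the distributing order, and apply Lemma 2 with $m=2$.

If $v$ is the first child of $u$, then $\omega(v)=a(u,v)+b(u,v)$. If it is the $q$th child with $q\ge2$, then

$$\omega(v)\le4\rho\Delta+4\rho(1+\log q)\le12\rho\Delta\log q.$$

The $q$th child has at most a $1/q$ fraction of its parent's subtree. The product of the values $q$ along any path is therefore at most $|Z|$. □

Suppose $H\ge2$ and $d_j\le H$ for all $j$. By *the skeleton* we mean the tree of Corollary 2 for the shortest paths to $e_1,\dots,e_k$. Each path has at most $H/2$ arcs, so

$$|Z|\le kH.\tag{5}$$

## V. JOINT TOPOLOGY CONSTRUCTION AND SCHEDULING

**Theorem 1:** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$ there is a constant $C=C(\varepsilon,\rho,\Delta)$ and a deterministic algorithm that finds a topology of out-degree at most $C$ and a schedule with round time at most*

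$$(1+\varepsilon)\mathrm{OPT}+C\log(2k).$$

*Its running time is $C$ times a fixed polynomial in the input size. The same holds for mirrored trees, with $\mathrm{OPT}_{\rm mir}$ in place of $\mathrm{OPT}$.*

We first solve a version with deadlines on the depths. In Sections V-A to V-D, all link times are integers in $[1,\rho]$. We fix $\eta\in(0,1]$ and take $D$ from Corollary 1. Implicit constants depend only on $\eta,\rho,\Delta$.

**Proposition 1:** *Given integers $H\ge2$ and $\delta_v\le H$, Algorithm 1 does one of the following:*

1. *It rejects, and no ordered spanning tree of out-degree at most $D$ has $\ell(v)\le\delta_v$ for all $v$.*
2. *It returns an ordered spanning tree of out-degree at most $D+6$ with $\ell(v)\le(1+\eta)\delta_v+O(\log(kH))$ for all $v$.*

*Its running time is a constant times a fixed polynomial in the input size.*

Put $h=\lceil\rho/\eta\rceil$ and $s=1+D+\dots+D^h$.

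**Algorithm 1** Topology Construction with Deadlines

1. If $\delta_v<d(v)$ for some $v$, reject.
2. If $k^s(H+1)\ge n$, return the tree of Corollary 2 with $Z=V$.
3. Compute a maximal family of disjoint copies of each pattern (Section V-A).
4. Solve the linear program (6)–(8), and reject if it is infeasible (Section V-B).
5. Select mutually disjoint copies according to the solution (Section V-C).
6. Connect them into a plan, and return its shortest-path tree (Section V-D).

Step 1 is correct because $\ell(v)\ge d(v)$. In Step 2 we have $\log n=O(\log(kH))$, so Corollary 2 gives the required bound. From now on, $k^s(H+1)<n$ and $d(v)\le\delta_v\le H$ for all $v$.

### A. Patterns

A *pattern* $P$ is an abstract ordered tree with out-degree at most $D$ and levels at most $h$, together with:

- a label $(a,b)\in\{1,\dots,\rho\}^2$ on each arc;
- a cell index on each node;
- an integer start time $t_P\ge0$.

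The *time* of a node is $t_P$ plus its depth computed from the labels. A node with cell index $j$ and time $t$ has *state* $(j,t)$. We require $d_j\le t\le H$ for every node. The nodes at level exactly $h$ are the *exits*.

A pattern has at most $s$ nodes. Up to isomorphism, the number of patterns is

$$p=O(k^s(H+1))=O(n).$$

A *copy* of $P$ maps its nodes to distinct workers in the indicated cells, and its arcs to links with the indicated times. For each $P$, we greedily compute a maximal family $\mathcal F_P$ of vertex-disjoint copies, and put $\nu_P=|\mathcal F_P|$. Families for different patterns may overlap.

To find a copy among the unused workers, we use color-coding [22]. One can construct, in time $2^{O(s)}n^{O(1)}$, a family of colorings $V\to\{1,\dots,s\}$ such that every set of at most $s$ workers has distinct colors in some coloring. For each coloring, process the pattern bottom-up, adding one child at a time. Record which pairs of a root worker and a color set are realized by a partial copy with distinct colors. This takes $2^{O(s)}n^{O(1)}$ time.

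### B. A Linear Program for the Number of Copies

We use three counts:

- $\mathrm{ex}_P(j,t)$ is the number of exits of $P$ in state $(j,t)$.
- $\mathrm{nd}_P(j,t)$ is the number of nodes of $P$ with cell index $j$ and time at most $t$.
- $N_j(t)$ is the number of workers $v\in V_j$ with $\delta_v\le t$.

The program has one variable $Y_P$ per pattern. For all $P$, $j$ and $t\in\{0,\dots,H\}$, it requires

$$0\le Y_P\le s\nu_P,\tag{6}$$

$$\sum_{P\text{ with root state }(j,t)}Y_P\le1+\sum_P\mathrm{ex}_P(j,t)Y_P,\tag{7}$$

$$\sum_P\mathrm{nd}_P(j,t)Y_P\ge N_j(t).\tag{8}$$

It has $O(n)$ variables and constraints.

**Lemma 3:** *If an ordered spanning tree of out-degree at most $D$ meets all deadlines, the program is feasible.*

*Proof.* For each worker $u$ whose level is divisible by $h$, form a *block* from $u$ and its descendants at most $h$ levels below it. Every non-exit keeps all its children, so charges are unchanged. With start time $\ell(u)$, the block is a copy of a pattern in which the time of each worker equals its depth in the tree. Let $Y_P$ count the blocks with pattern $P$.

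Two blocks intersect only if the root of one is an exit of the other, and then their start times differ. Blocks with the same pattern are therefore disjoint. By maximality, each meets one of the at most $s\nu_P$ workers used by $\mathcal F_P$. This proves (6).

Every block root other than $r$ is an exit, in the same state, of another block. This proves (7). Every worker lies in a block and meets its deadline, which proves (8). □

### C. Selecting Disjoint Copies

Let $Z$ be the vertex set of the skeleton. Given a feasible solution, set

$$\lambda=\frac1{s(kH+sp)},\qquad z_P=\lfloor\lambda Y_P\rfloor.$$

**Lemma 4:** *One can select $z_P$ members of each $\mathcal F_P$ so that all selected copies are disjoint from one another and from $Z$.*

*Proof.* Process the patterns in nondecreasing order of $\nu_P$. Consider a pattern with $z_P\ge1$. By (6), $\lambda s\nu_P\ge1$. Also $z_{P'}\le\lambda s\nu_P$ for $P'=P$ and for every earlier $P'$.

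Each worker already used rules out at most one member of $\mathcal F_P$. By (5), the number ruled out plus the number needed is at most

$$kH+sp\cdot\lambda s\nu_P\le(kH+sp)\lambda s\nu_P=\nu_P.$$

Hence enough members remain. □

All patterns are scaled by the same factor $\lambda$, so this loss is incurred once and does not compound across tiers.

### D. Connecting the Copies

Start with the skeleton and the selected copies, each with its own orders. A worker in a selected copy inherits the time and state of its pattern node. We add three kinds of arcs.

*1) Handovers:* For each state, match as many selected roots as possible to distinct selected exits in that state. Add an arc from each matched exit to its root. These are distinct workers of one cell, so the link exists. The exit had no outgoing arc, so the charge is at most $2\rho$.

Call an unmatched root a *seed*. By (7) and $\lambda Y_P<z_P+1$,

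$$\sum_{P\text{ with root state }(j,t)}z_P\le1+sp+\sum_P\mathrm{ex}_P(j,t)z_P.$$

Each state therefore has at most $sp+1$ seeds.

*2) Seed heaps:* For each $j$, append a heap rooted at $e_j$ on the seeds in $V_j$. There are at most $(H+1)(sp+1)$ such seeds.

*3) Final heaps:* Let $L=sp/\lambda$, which is an integer. Sort $V_j$ by deadline and split it into consecutive groups of $L$ workers, numbered $0,1,\dots$. The last group may be smaller. Let $x_0=e_j$, and let $x_1,x_2,\dots$ be the workers of $V_j$ in selected copies, sorted by time. Append a heap rooted at $x_i$ on the union of $\{x_i\}$ and group $i$.

We check that, for $v$ in group $i\ge1$, the worker $x_i$ exists and has time at most $\delta_v$. We have $N_j(\delta_v)>iL$. By (8), the number of selected workers in $V_j$ with time at most $\delta_v$ is

$$\sum_P\mathrm{nd}_P(j,\delta_v)z_P\ge\lambda N_j(\delta_v)-sp>(i-1)sp\ge i-1.$$

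So there are at least $i$ of them.

*Proof of Proposition 1.* Lemma 3 justifies rejection, and the running time was bounded above. It remains to bound the degrees and depths of the plan.

Before the heaps are added, out-degrees are at most $D$. A worker belongs to at most one seed heap and two final heaps. Its final out-degree is thus at most $D+6$. Each heap arc has charge at most $2\rho(D+6)$, and appending changes no earlier charge.

Every heap has size $(kH)^{O(1)}$. Together with Corollary 2, this gives a bound $\Gamma=O(\log(kH))$ such that $e_j$ and all seeds in $V_j$ have depth at most $d_j+\Gamma$.

We claim that every selected worker $x$ with time $t$ satisfies

$$\ell(x)\le(1+\eta)t+\Gamma.\tag{9}$$

We use induction on the start time of its copy. A seed satisfies (9) because $d_j\le t$. A matched root with time $t$ is reached from an exit of a copy with start time $t'\le t-2h$. Its depth is therefore at most

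$$(1+\eta)t'+\Gamma+(t-t')+2\rho\le(1+\eta)t+\Gamma,$$

since $2\rho\le2\eta h$. Inside a copy, time increases by exactly the charges of the arcs traversed. So (9) extends from the root to the whole copy.

Finally, let $v\in V_j$ lie in group $i$. Then $\ell(x_i)\le(1+\eta)\delta_v+\Gamma$. For $i\ge1$ this follows from (9), and for $i=0$ it follows from $d_j\le\delta_v$. The final heap adds $O(\log(kH))$. The shortest-path tree of the plan has the required properties. □

### E. The Overall Algorithm

*Proof of Theorem 1.* Put $\eta=\varepsilon/8$. Multiply all times by $\lceil1/\eta\rceil$ and round them up to integers. The link bound becomes $\rho\lceil1/\eta\rceil$. In the new units, rounding multiplies link times by at most $1+\eta$ and adds at most one to training times. By Lemma 1, it costs a factor $1+\eta$ and an additive constant. We now work with the integer instance.

For an integer $T$, run Algorithm 1 with

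$$H=\max\{2,2T\},\qquad\delta_v=\lfloor(1+\eta)(T-c_v)\rfloor.$$

If $T\ge\mathrm{OPT}$, an optimal tree has $\ell(v)\le T-c_v$. Corollary 1 then gives a tree of out-degree at most $D$ meeting these deadlines, so the algorithm accepts.

The value $T=-1$ is rejected. The value $T=2\rho n+\max_vc_v$ is accepted, since it bounds (4) for every ordered spanning tree. Binary search thus finds an accepted $T$ with $T-1$ rejected. Since OPT is an integer, $T\le\mathrm{OPT}$.

The returned tree has $W(v)\le2\rho(D+6)$. By Lemma 1, its round time is at most

$$(1+\eta)^2T+O(\log(kH))\le(1+\eta)^3\mathrm{OPT}+O(\log(2k)).$$

Here we used $O(\log H)\le\eta T+O(1)$. Undoing the scaling gives the theorem, because $(1+\eta)^4\le1+\varepsilon$.

For the mirrored version, allow only mirrored patterns. The blocks of a mirrored tree are mirrored, and every operation used preserves this property. The same proof applies. ■

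**Corollary 3:** *There is an EPTAS for $\mathrm{OPT}$, for $\mathrm{OPT}_{\rm mir}$, and for the minimum broadcast time in each of these classes:*

1. *planar networks with fixed $\rho$ and $\gamma$, including unit disk graphs with known positions;*
2. *networks with fixed $\rho$ and $k$, including single-hop networks.*

*Proof.* In both classes $\Delta$ is bounded and $\log(2k)=O(\log(\mathrm{OPT}+2))$, using (1) for the first class. By (2), the additive term is at most $\varepsilon\,\mathrm{OPT}$ once $n$ exceeds a constant. Below that constant, enumerate all ordered trees and apply Lemma 1. Then rescale $\varepsilon$. The same argument covers $\mathrm{OPT}_{\rm mir}\ge\mathrm{OPT}$.

For broadcasting, set $b(u,v)=a(u,v)$ and $c_v=0$. In a mirrored tree, $\ell(v)$ is then twice the time at which $v$ receives the model. Thus $\mathrm{OPT}_{\rm mir}$ is twice the minimum broadcast time. □

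## VI. THE MIRROR THEOREM

MMM searches for two different orders in each unit. We now show that, once the topology can be chosen, one order and its reversal nearly suffice.

**Assumption 3 (Reciprocity):** *There is $\kappa>0$ with $b(u,v)=\kappa\,a(u,v)$ for all ordered linked pairs.*

Equal transmit powers and reciprocal channels, as in the simulations of [1], give $\kappa=1$. Other values model uploads of a different size.

### A. General Protocols

A *protocol* is a finite set of timed transmissions, all starting at nonnegative times. A *down* transmission from $u$ to $v$ takes $a(u,v)$, and an *up* transmission from $v$ to $u$ takes $b(u,v)$. We require only that no worker takes part in two simultaneous transmissions of the same type.

A *chain* is a sequence of transmissions along a walk, each starting no earlier than the previous one ends. A protocol *finishes by $T$* if $c_r\le T$ and every $v\ne r$ has:

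- a down chain from $r$ to $v$, ending at some time $t$;
- an up chain from $v$ to $r$, starting no earlier than $t+c_v$ and ending by $T$.

This permits different trees in the two directions, repeated transmissions, and simultaneous traffic of the two types. Let $\mathrm{OPT}_{\rm all}$ be the infimum of such $T$. Clearly $\mathrm{OPT}_{\rm all}\le\mathrm{OPT}\le\mathrm{OPT}_{\rm mir}$.

**Theorem 2:** *Under Assumptions 1–3,*

$$\mathrm{OPT}_{\rm mir}\le\mathrm{OPT}_{\rm all}+O\big(\rho\Delta\log(k\,\mathrm{OPT}_{\rm all}+2)\big).$$

*The implicit constant is absolute.*

### B. Reflecting the Two Halves of a Protocol

**Lemma 5:** *If a protocol finishes by $T$, there are mirrored spanning trees $\mathcal T_1,\mathcal T_2$ whose depths satisfy $\min\{\ell_1(v),\ell_2(v)\}\le T-c_v$ for every $v$.*

*Proof.* Let $f_v$ be the earliest end of a down chain from $r$ to $v$, with $f_r=0$. Choose the last sender on such a chain as the parent of $v$. Since $f$ strictly increases along these arcs, they form a tree. Order children by the times of these transmissions, and use the reverse order for uploads.

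The transmissions from $u$ to its children are disjoint and start no earlier than $f_u$. Hence $w(v)\le(1+\kappa)(f_v-f_u)$ for each child $v$, and so $\ell_1(v)\le(1+\kappa)f_v$.

Let $T-g_v$ be the latest start of an up chain from $v$ to $r$ ending by $T$, with $g_r=0$. Reversing time and direction gives, by the same argument, a mirrored tree with $\kappa\ell_2(v)\le(1+\kappa)g_v$. Therefore

$$\min\{\ell_1(v),\ell_2(v)\}\le\frac{\ell_1(v)+\kappa\ell_2(v)}{1+\kappa}\le f_v+g_v\le T-c_v.\qquad\square$$

### C. Superposing Two Trees

Every worker is now on time in one of two trees, but these trees compete for the same radios. The next lemma combines them at an additive cost.

**Lemma 6:** *Let $\mathcal T_1,\mathcal T_2$ be mirrored spanning trees, and put $\mu(v)=\min\{\ell_1(v),\ell_2(v)\}$. Suppose $\mu(v)\le H$ for all $v$, where $H\ge2$ is an integer. Then some mirrored spanning tree satisfies*

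$$\ell(v)\le\mu(v)+O(\rho\Delta\log(kH))\qquad(v\in V).$$

*Proof.* Restrict $\mathcal T_i$ to the workers with $\ell_i\le H$, retaining the original values $\ell_i$. It then has at most $H$ levels and out-degree at most $H/2$. Since $d(v)\le\mu(v)\le H$, the skeleton is defined and satisfies (5).

*Step 1: Classes and pieces.* Assign each worker an index $i$ attaining $\mu$. Group workers into *classes* by their cell, this index, and $\lceil\mu(v)\rceil$. There are $J\le2k(H+1)$ nonempty classes. Set

$$M=8HJ^2,\qquad Q=M+kH.$$

A class $A$ is *large* if $|A|\ge QH$, and *small* otherwise.

For a large class with index $i$, let $y=\lfloor|A|/(QH)\rfloor$. In a fresh copy of $\mathcal T_i$, repeatedly remove a lowest remaining subtree containing at least $y$ members of $A$. Each such *piece* contains at most $1+(H/2)(y-1)\le yH$ members. We can therefore extract $Q$ disjoint pieces. At most $kH$ meet $Z$, so we keep $M$ that avoid $Z$.

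*Step 2: Random selection.* Independently for each large class $A$, choose one of its $M$ pieces uniformly, and call it $R_A$. Any fixed worker lies in $R_A$ with probability at most $1/M$.

Call a worker *free* if it lies in no chosen piece. Call $v\in A\cap R_A$ *blocked* if its path from the root of $R_A$ meets another class's chosen piece. Markov's inequality gives two bounds.

- A given class has more than half its members non-free with probability at most $2J/M$.
- Conditional on $R_A$, each member of $A\cap R_A$ is blocked with probability at most $HJ/M$. So more than half are blocked with probability at most $2HJ/M$.

The probabilities of all these events sum to at most $4HJ^2/M=1/2$. Fix a choice for which none occurs.

For each large $A$, choose a set $X_A$ of at least $y/(2H)$ unblocked members on a common level. Let $R'_A$ be the union of their paths from the root $o_A$ of $R_A$. Its leaves are exactly $X_A$. The trees $R'_A$ are disjoint from one another and from $Z$.

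*Step 3: The plan.* Start with the skeleton and the trees $R'_A$, with their inherited orders. Add the following arcs.

1. In each cell $V_j$, form a heap rooted at $e_j$ on the roots $o_A$ in that cell. Append its arcs at $e_j$, and prepend them elsewhere.
2. For each large $A$, divide its free members evenly among $X_A$. Since $|A|<2yQH$, each share has at most $4QH^2$ workers. Append a heap from each $x\in X_A$ on its share.
3. In each cell, append one heap rooted at $e_j$ on all free members of small classes. There are at most $2(H+1)QH$ of them.
4. In each class, match the non-free members to distinct free members, and append an arc from each such free member to its partner.

The plan is mirrored. An appended arc leaves either a free worker or a member of some $X_A$. Note that all skeleton workers are free. A free worker has out-degree at most $(2\Delta+2)+7$, and a member of $X_A$ has out-degree at most four. Hence all new arcs have charge $O(\rho\Delta)$. The only old charges that increase are those at the roots $o_A$, by at most $4\rho$.

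*Step 4: Depths.* Every heap has size $(kH)^{O(1)}$. Write $\Gamma=\rho\Delta\log(kH)$. If $A$ has index $i$ and $o_A\in V_j$, then Corollary 2 and the heaps of item 1 give

$$\ell(o_A)\le d_j+O(\Gamma)\le\ell_i(o_A)+O(\Gamma).$$

For $x\in X_A$, following $R'_A$ then gives

$$\ell(x)\le\ell(o_A)+4\rho+\ell_i(x)-\ell_i(o_A)\le\mu(x)+O(\Gamma).$$

Values of $\mu$ within a class differ by at most one. The arcs of items 2 and 4 thus reach every $v\in A$ within $\mu(v)+O(\Gamma)$.

For $v\in V_j$ in a small class, the arcs of items 3 and 4 give $\ell(v)\le d_j+O(\Gamma)\le\mu(v)+O(\Gamma)$. Taking the shortest-path tree of the plan completes the proof. □

*Proof of Theorem 2.* Take a protocol finishing by $T\le\mathrm{OPT}_{\rm all}+1$. Apply Lemma 5, and then Lemma 6 with $H=\max\{2,\lceil T\rceil\}$. The resulting mirrored tree has round time

$$\max_v\{\ell(v)+c_v\}\le T+O(\rho\Delta\log(kH)).\qquad\blacksquare$$

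**Corollary 4:** *In reciprocal planar networks with fixed $\rho$ and $\gamma$, we have $\mathrm{OPT}_{\rm mir}\le\mathrm{OPT}_{\rm all}+O(\log(\mathrm{OPT}_{\rm all}+2))$. For fixed $\varepsilon$, a mirrored tree with round time $(1+\varepsilon)\mathrm{OPT}_{\rm all}+O(1)$ can be found in polynomial time.*

*Proof.* Combine Theorem 2 with (1) and Corollary 3. □

## VII. DATA-AWARE CLUSTERING

Balanced clusters matter when aggregators also perform intermediate rounds [4], and they are the clustering objective of [1]. We show that in single-hop networks they cost an arbitrarily small fraction of the round time.

Worker $v$ holds $\sigma_v>0$ samples with distribution $\mathbf p_v$ over $K$ labels. Let $\mathbf p$ be the global distribution, and put $\theta=\sigma_{\max}/\sigma_{\min}$. The *cluster* of $u$ consists of $u$ and all its descendants. As in [1], the earth mover distance (EMD) of a cluster is the $\ell_1$ distance between its pooled label distribution and $\mathbf p$.

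We use the Steinitz lemma in the form of Grinberg and Sevast'yanov [23]. *Vectors in $\mathbb R^K$ that have norm at most one and sum to zero can be ordered so that every prefix sum has norm at most $K$.* This holds for every norm. Their proof finds the order in polynomial time by computing vertices of a sequence of polytopes.

**Theorem 3:** *For fixed $\varepsilon\in(0,1]$ and $\rho$, there is $\xi>0$ with the following property. In every single-hop network satisfying Assumption 1, one can find in polynomial time a topology and schedule with round time at most $(1+\varepsilon)\mathrm{OPT}$ in which every cluster of $x$ workers has*

$$\mathrm{EMD}\le\frac{14K\theta}{\min\{x,n^\xi\}}.$$

*Proof.* Apply Theorem 1 with $\varepsilon/4$, obtaining a tree of out-degree at most $C$. Choose a constant $n_0\ge2$ large enough for the estimates below. Then choose $\xi\le\varepsilon/(16\rho)$ with $n_0^\xi\le2$. If $n\le n_0$, use an exact optimum; the EMD bound is trivial because EMD is at most two.

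Otherwise let $L=\lceil n^\xi\rceil\ge2$ and $m=\lfloor n/L\rfloor\ge1$. Keep the $m$ workers of smallest depth. They form a rooted subtree, called the *core*. Define

$$\mathbf u_v=\frac{\sigma_v}{\sigma_{\max}}(\mathbf p_v-\mathbf p).$$

These vectors have $\ell_1$ norm at most two and sum to zero. Their mean $\bar{\mathbf u}$ over the non-core workers therefore has norm at most $2m/(n-m)\le4/L$.

Order the non-core workers by applying the Steinitz lemma to the vectors $\mathbf u_v-\bar{\mathbf u}$, which have norm at most four. Every interval $I$ of this order satisfies

$$\Big\|\sum_{v\in I}\mathbf u_v\Big\|_1\le8K+\frac{4|I|}{L}.\tag{10}$$

Split the order into $m$ nearly equal intervals. Each has between $L-1$ and $2L$ workers. Turn each interval into a balanced binary search tree, so that every subtree is again an interval. Append one such tree to each core worker.

*1) Round time:* Core depths do not increase. Every non-core worker originally had depth at least that of every core worker. Its depth therefore grows by at most $2\rho(C+1)+4\rho\log(2L)$. Out-degrees remain bounded, so Lemma 1 bounds the round time by

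$$(1+\varepsilon/4)\mathrm{OPT}+4\rho\xi\log n+O(1).$$

By (2), this is at most $(1+\varepsilon)\mathrm{OPT}$ when $n_0$ is large enough. The $O(1)$ term, and hence $n_0$, does not depend on $\xi$.

*2) Data distribution:* A cluster $S$ of $x$ workers has EMD at most $(\theta/x)\|\sum_{v\in S}\mathbf u_v\|_1$. If its root is outside the core, (10) bounds this by $(8K+4)\theta/\min\{x,L\}$.

Otherwise $S$ consists of $y$ core workers and $y$ intervals, with $x\ge yL$. Then

$$\Big\|\sum_{v\in S}\mathbf u_v\Big\|_1\le2y+8Ky+\frac{4x}{L}\le\frac{(8K+6)x}{L}.$$

Both cases give the stated bound. ■

## VIII. LIMITS OF THE GUARANTEES

### A. Tightness of the Mirror Theorem

In the following examples, all link times are one and all training times are zero. The link graph is a tree, so the topology is forced. A worker with two children gives them charges $2$ and $4$ under mirrored orders. It gives both charge $3$ when the two orders are identical.

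**Proposition 2:** *There are unit disk networks with arbitrarily large $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm mir}-\mathrm{OPT}=\Omega(\log\mathrm{OPT})$. There are also networks with $\rho=1$, $\Delta=3$ and $\log k=\Theta(\mathrm{OPT})$ in which $\mathrm{OPT}_{\rm mir}/\mathrm{OPT}\ge4/3-o(1)$.*

*Proof.* For the first claim, begin with a branching point of generation zero at the origin. From each branching point of generation $i<h$, draw two paths of $2^{h-i}$ unit steps, one rightward and one upward. Their ends form generation $i+1$. Place a worker at every lattice point drawn.

Everything drawn beyond the end of such a path has offset in $[0,2^{h-i}-2]^2$ from that end. Different branches are therefore never adjacent, and the unit disk graph is a tree. Every root-to-leaf path has $\Lambda=2^{h+1}-2$ arcs and passes $h$ branching points.

Under mirrored orders, always following the second child gives depth $2\Lambda+2h$. Under identical orders, (4) equals $2\Lambda+h$. The gap is at least $h=\Omega(\log\mathrm{OPT})$.

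For the second claim, take a complete binary tree of height $h$ with singleton cells. Then $\mathrm{OPT}_{\rm mir}=4h$ and $2h\le\mathrm{OPT}\le3h+1$. □

Thus the first bound in Corollary 4 has the right order, and the dependence on $k$ in Theorem 2 cannot be removed.

### B. Comparison with the Square-Root Rule

The first tier of FRACTAL has $\lfloor\sqrt n\rfloor$ clusters. Some aggregator therefore has at least $\sqrt n-1$ children, and the round time is at least $2(\sqrt n-1)$ under any schedule. In a single-hop network, a mirrored binomial tree already gives $\mathrm{OPT}\le2\rho\lceil\log n\rceil+\max_vc_v$. With bounded $\rho$ and bounded training times, that rule is thus a factor $\Omega(\sqrt n/\log n)$ from the optimum, however well each unit is scheduled.

### C. Scope

The constants in Theorem 1 grow very rapidly with $\rho$ and $1/\varepsilon$. The theorem establishes approximability, and we make no experimental claim. Our model excludes interference between disjoint links and the splitting of a model into separately routed parts. We do not treat unbounded rate ratios, and Theorem 3 is proved only for single-hop networks.

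## IX. CONCLUSION

We have shown that the topology, the aggregators and the time-sharing orders of multi-tier FL can be optimized together to any fixed accuracy in planar and single-hop networks with bounded rates. In planar networks with reciprocal links, one broadcast tree and its reflection are optimal among all protocols based on a coordinator, up to a tight additive logarithmic term. In single-hop networks, nearly IID clusters can be obtained within the same approximation ratio.
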